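# Sharp Limit Properties of Predictive Representations from a History

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive state representation (PSR) is learned from a single history by averaging tests over time. These averages are known to converge almost surely, but existing bounds on their fluctuations rely on mixing or stationarity. We show that rank is enough. In any process of rank $k$, the average success probability of a test of length at most $k$ changes by $\varepsilon$ only $O(k\varepsilon^{-1}\log(1/\varepsilon))$ times in expectation, over the entire infinite history. This order is optimal in both $k$ and $\varepsilon$. We also give a bound for all tests at once, and a sub-Gaussian convergence rate for every process of finite rank.

## 1. Introduction

Many systems cannot be restarted, so a model of them has to be built from one long record. Predictive state representations (Littman et al., 2001) and observable operator models (Jaeger, 2000) suit this task because their parameters are computed from the frequencies of observable sequences.

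The approach requires those frequencies to settle. Theorem 3 of Wiewiora (2005), on which the learning algorithm of that paper rests, states that the average success probabilities of the core tests converge almost surely in every process of finite rank. Faigle and Schönhuth (2007) prove asymptotic mean stationarity for a larger class of sources, and Kümmerer and Maassen (2004) prove a pathwise ergodic theorem for quantum trajectories. These results are qualitative. Balle and Maillard (2017) give finite-sample bounds from one trajectory, but assume mixing.

No convergence rate can depend on the rank alone, since a two-state chain may wait arbitrarily long before it is absorbed. The standard substitute for a rate is a bound on the number of times the average changes by $\varepsilon$ (see Neri & Powell, 2024). For bounded stationary sequences the expected number is $O(\varepsilon^{-2})$ (Bourgain, 1989; Jones et al., 1998). Processes of finite rank need not be stationary.

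In this work we strengthen Wiewiora's theorem in three ways, without adding any hypothesis.

- For a test of length $\ell$, the number of $\varepsilon$-changes is $O\big(\varepsilon^{-1}(k\log\frac1{\varepsilon\delta}+\log\ell)\big)$ with probability $1-\delta$ (Theorem 1(i)). The expected order $k\varepsilon^{-1}\log(1/\varepsilon)$ is attained (Theorem 3). To our knowledge this is new even for finite Markov chains.
- The probability of an error $\varepsilon$ at any time after $T$ is at most $Ce^{-c\varepsilon^2T/\tau}$. Here $\tau=\ell+\sum_{\lambda\ne1}|1-\lambda|^{-1}$, summed over the eigenvalues of the mean transition matrix (Theorem 1(ii)). The process may be periodic or reducible, and no condition number appears.
- Measured over all events of the infinite future at once, the expected number of changes is $O(k\log(2k)/\varepsilon^2)$ (Theorem 2).

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $O(\cdot)$ hides only such constants.

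### 1.1. Stochastic Processes

An autonomous process emits symbols $u_1,u_2,\dots$ from a finite set $\mathcal U$. Its history at time $t$ is $h_t=u_1\cdots u_t$, and $\mathcal H$ is the set of histories of positive probability. The *state* $p_h$ is the law of the infinite future given $h\in\mathcal H$. We write $p_t=p_{h_t}$, and $\Pr(w|h)$ for the probability that this future begins with the sequence $w$. Controlled processes are treated in Section 3.

### 1.2. Tests and Features

A *feature* of length $\ell\ge1$ is a map $g$ from $\mathcal U^\ell$ to the unit ball of a Euclidean space of any finite dimension. Put $\xi_t=g(u_{t+1}\cdots u_{t+\ell})$ and

$$\bar g_T=\frac1T\sum_{t=0}^{T-1}\xi_t,\qquad \hat g_T=\frac1T\sum_{t=0}^{T-1}\mathbb E[\xi_t\mid h_t].$$

When $g$ is the indicator of a test, these are its empirical frequency and its average success probability. Vector features let us treat a whole table of frequencies together.

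An *$\varepsilon$-jump* of a sequence $x$ is a pair of times $s<t$ with $\|x_t-x_s\|\ge\varepsilon$. Let $N_\varepsilon(x)$ be the supremum of the number of $\varepsilon$-jumps that can be arranged as $s_1<t_1\le s_2<t_2\le\cdots$. Let $N^*_\varepsilon(x)$ be the same count with all times restricted to powers of two. A sequence is Cauchy exactly when $N_\varepsilon$ is finite for every $\varepsilon>0$.

## 2. Linear PSRs

Let $V$ be the complex span of the functions $h\mapsto\Pr(w|h)$ on $\mathcal H$, with the supremum norm. The *rank* of the process is $k=\dim V$, and a minimal set of core tests is a basis of $V$. The states span a space of the same dimension.

A finite-dimensional space of functions is closed under pointwise limits. By the $\pi$–$\lambda$ theorem, $V$ therefore contains $\phi_A(h)=p_h(A)$ for every measurable set $A$ of futures.

Define operators on $V$ by

$$(M_w\phi)(h)=\Pr(w|h)\,\phi(hw),\qquad M=\sum_{u\in\mathcal U}M_u,\qquad B_n=\sum_{t=0}^{n-1}M^t,$$

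where the first expression is zero if $hw\notin\mathcal H$. In a basis of core tests, $M_u$ is the usual core extension matrix. We have $(M^t\phi)(h_s)=\mathbb E[\phi(h_{s+t})\mid h_s]$, and for any $\phi_w\in V$,

$$\Big\|\sum_{|w|=\ell}M_w\phi_w\Big\|\le\max_w\|\phi_w\|.\tag{1}$$

In particular $\|M\|\le1$.

For a signed measure $\mu$ on futures and $1\le\ell\le\infty$, let $\|\mu\|_\ell=\sup_A|\mu(A)|$, where $A$ ranges over events determined by the first $\ell$ symbols. The next lemma is the familiar maximal-determinant argument (see Awerbuch & Kleinberg, 2004).

**Lemma 1** *(a) There is a probability measure $\bar p$ with $p_h\le2k\bar p$ for all $h$. (b) For each $\ell\le\infty$ there are at most $k$ events $A_i$, determined by the first $\ell$ symbols, such that $\|\mu\|_\ell\le2\sum_i|\mu(A_i)|$ for every $\mu$ in the span of the states.*

**Proof:** From a bounded set in a finite-dimensional space, choose a basis of its span whose absolute determinant is at least half the supremum. By Cramer's rule, every member of the set has coefficients of modulus at most 2 in this basis. For (a), apply this to the states and let $\bar p$ be the mean of the basis. For (b), apply it to the functions $\phi_A$. $\square$

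### 2.1. Time Scales

Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $M$ other than 1, with algebraic multiplicity. Since $M$ fixes the constants, $r\le k-1$. Define

$$\tau_j=\frac1{|1-\lambda_j|},\qquad \alpha(T)=\sum_{j=1}^r\min\Big(\frac T{\tau_j},\frac{\tau_j}T\Big).$$

We call the $\tau_j$ the *time scales* of the process. Far from all of them, the averages of $M$ are nearly constant, however badly conditioned its eigenvectors are.

Cancelling poles with a Blaschke product is a known way to bound resolvents by eigenvalues (cf. Davies & Simon, 2006; Szehr, 2014). We do this in the variable $z+1/z$, which handles the faster and the slower scales together.

**Lemma 2** *For every real $T>0$ there is an operator $\Pi$ with $\|\Pi\|\le C$ such that, for all $n\ge0$,*

$$\|B_n-n\Pi\|\le C\,\alpha(T)\,(T+n^2/T).$$

**Proof:** Write $\alpha=\alpha(T)$, $L=I-M$ and $R(z)=z(z+TL)^{-1}$. For $\operatorname{Re}z>0$, the Neumann series gives

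$$\|R(z)\|\le\frac{|z|}{|z+T|-T}\le\frac{|z|}{\operatorname{Re}z}.\tag{2}$$

So the rational function $R$ has no pole at 0. Also $R(\infty)=I$. Its poles lie among the points $z_j=-T(1-\lambda_j)$, with orders at most their multiplicities, and $\operatorname{Re}z_j\le0$.

If $r=0$, then $R$ is constant, so $M=I$ and we take $\Pi=I$. If $\alpha\ge1/100$, take $\Pi=0$. Otherwise put $D=1/(8\alpha)>12$, $J(z)=z+1/z$ and $J_j=J(z_j)$. The numbers $a_j=\min(|z_j|,1/|z_j|)$ sum to $\alpha$, and

$$\operatorname{Re}J_j\le0,\qquad |J_j|\ge\frac1{2a_j}\ge4D.$$

Consider

$$G(z)=\frac{R(z)}{2D-J(z)}\prod_{j=1}^r\frac{J(z)-J_j}{2D-\overline{J_j}-J(z)}$$

on the open set $\Omega=\{z\ne0:\operatorname{Re}J(z)<D\}$. The denominators have real part at least $D$, and the numerators cancel the poles of $R$. Hence $G$ has no pole in the closure of $\Omega$ on the Riemann sphere. It vanishes at $0$ and $\infty$.

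At every other boundary point $\operatorname{Re}J=D$, so $2D-J=\bar J$ and each quotient in the product has modulus one. There we also have $\operatorname{Re}z>0$ and

$$\frac{|z|}{\operatorname{Re}z}=\frac{|z|+1/|z|}D\le\frac{|J|+2}D.$$

By (2), $\|G\|\le2/D$ on the boundary. The maximum principle, applied to scalar functionals of $G$, extends this bound to $\Omega$.

On the annulus $2/D\le|z|\le D/2$ we have $|J(z)|<D$, and therefore

$$\|R(z)\|\le\frac2D\cdot3D\prod_j\frac{|J_j|+3D}{|J_j|-D}\le6\prod_j\Big(1+\frac{32}3Da_j\Big)\le6e^{4/3}<24.$$

Integrating over any circle about 0 in this annulus, define

$$\Pi=\frac1{2\pi i}\oint R(z)\frac{dz}z,\qquad W=\frac1{2\pi i}\oint R(z)\frac{dz}{z^2}.$$

Then $\|\Pi\|\le24$. The identity $TLR(z)=z(I-R(z))$ gives

$$TLW=I-\Pi,\qquad TL\Pi=-\frac1{2\pi i}\oint R(z)\,dz.$$

Using the outer circle we get $\|W\|\le48/D$, and using the inner circle we get $\|TL\Pi\|\le48/D$. Finally,

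$$B_n-n\Pi=T(I-M^n)W-\sum_{t<n}B_tL\Pi,$$

which has norm at most $(96T+24n^2/T)/D$. $\square$

## 3. Linear Policies

In a controlled process each symbol is an action-observation pair, and

$$\Pr(w|h)=P(w|h)\,\pi(w|h).$$

Here $P$ is the product of the observation probabilities along $w$, and $\pi$ is the product of the action probabilities. The rank of the controlled process is the dimension of the span of the functions $P(w|\cdot)$. The rank of the policy is defined in the same way from $\pi$. A machine with $f$ internal states has rank at most $f$. Unlike Wiewiora (2005), we count memory of the latest observation toward the rank of a policy.

If the two ranks are $k$ and $f$, then $V$ lies in the span of $kf$ products of basis functions. The coupled system is thus an autonomous process of rank at most $kf$, as in Theorem 2 of that paper. All our upper bounds apply to it with $kf$ in place of $k$. Section 6 shows that this product cannot be improved.

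## 4. A Quantitative Limit Property

Fix a process of rank $k$ and a feature $g$ of length $\ell$. Put

$$\beta(T)=\alpha(T)+\ell/T,\qquad \tau=\ell+\sum_{j=1}^r\tau_j.$$

Lemma 2 concerns expectations. We first transfer it to the observed history, by comparing two averages with each other rather than with their limit.

**Lemma 3** *Let $x$ be either $\bar g$ or $\hat g$. For integers $T/2\le n\le T$,*

$$\mathbb E\|x_n-x_T\|^2\le C\beta(T).$$

**Proof:** For $|w|=\ell$ let $\phi_w(h)=\sum_{|w'|=\ell}\langle g(w),g(w')\rangle\Pr(w'|h)$, so that $\|\phi_w\|\le1$. For operators $X,Y$ on $V$ define the bilinear form

$$\Gamma(X,Y)=\Big(X\sum_{|w|=\ell}M_wY\phi_w\Big)(h_0).$$

By (1), $|\Gamma(X,Y)|\le\|X\|\|Y\|$. For $d\ge0$ we have $\mathbb E\langle\xi_s,\xi_{s+\ell+d}\rangle=\Gamma(M^s,M^d)$.

Take $\Pi$ from Lemma 2, and write $\alpha=\alpha(T)$, $\gamma=\Gamma(\Pi,\Pi)$ and $S_n=n\bar g_n$. Fix $m,n\le T$. The pairs $s<m$, $t<n$ with $t\ge s+\ell$ contribute to $\mathbb E\langle S_m,S_n\rangle$ the amount

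$$\sum_{s<m}\Gamma(M^s,B_{c_s})=\Gamma\Big(\sum_{s<m}c_sM^s,\ \Pi\Big)+O(\alpha T^2),$$

where $c_s=\max(n-s-\ell,0)$ for $s<m$. Set $c_m=0$. The $c_s$ are nonincreasing and at most $T$, so

$$\sum_{s<m}c_sM^s=\sum_{j=1}^m(c_{j-1}-c_j)B_j=\Big(\sum_{s<m}c_s\Big)\Pi+O(\alpha T^2).$$

These pairs therefore contribute $\gamma$ times their number, up to $O(\alpha T^2)$. The same holds for the pairs with $s\ge t+\ell$. At most $2\ell T$ pairs remain, and $|\gamma|\le C$. Hence

$$\mathbb E\langle S_m,S_n\rangle=mn\gamma+O(\beta(T)T^2).$$

When we expand $\mathbb E\|S_n/n-S_T/T\|^2$, the terms in $\gamma$ cancel. This proves the lemma for $\bar g$.

The differences $\xi_t-\mathbb E[\xi_t|h_t]$ have second moment at most 1, and are orthogonal when their indices differ by at least $\ell$. Thus

$$\mathbb E\|\bar g_n-\hat g_n\|^2\le2\ell/n,\tag{3}$$

which gives the lemma for $\hat g$. $\square$

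A *block* is an interval $[T/2,T]$ with $T\in\{2,4,8,\dots\}$. Sums over $T$ below run over these values. The *length* of a path $x$ is $\sum_n\|x_{n+1}-x_n\|$.

**Lemma 4** *Let $x_n$ be the running averages of random vectors of seminorm at most 1, and let $0<\varepsilon\le1/2$. Suppose $\mathbb E\|x_n-x_T\|\le b(T)$ for all $n$ in the block $[T/2,T]$. Then there are random variables $Z_T\in[0,4]$ with $\mathbb EZ_T\le Cb(T)/\varepsilon^2$ and*

$$N_\varepsilon(x)\le\frac2\varepsilon\sum_TZ_T,\qquad N^*_\varepsilon(x)\le\sum_TZ_T.$$

*The same holds on any interval made of blocks, with the sums restricted to those blocks.*

**Proof:** We have $\|x_{n+1}-x_n\|\le2/(n+1)$, so $\|x_n-x_{n'}\|\le2|\ln(n/n')|$. In particular, the path has length less than 2 in each block.

Call a block *bad* if $\|x_n-x_T\|>\varepsilon/4$ for some $n$ in it. There is a fixed set of at most $C/\varepsilon$ times in the block whose values approximate all its other values to within $\varepsilon/8$. By Markov's inequality at these times, the block is bad with probability at most $Cb(T)/\varepsilon^2$. Define

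$$Z_T=2\cdot\mathbf 1\{\text{bad}\}+2\min\big(1,\|x_T-x_{T/2}\|/\varepsilon\big).$$

This has the required mean. The blocks covered by an $\varepsilon$-jump between powers of two contribute at least 1 to $\sum Z_T$, which bounds $N^*_\varepsilon$.

In each block that is not bad, replace $x_n$ by $x_T$ for $T/2<n\le T$. The new path stays within $\varepsilon/4$ of $x$ and has length at most $\sum Z_T$. Each $\varepsilon$-jump of $x$ uses at least $\varepsilon/2$ of this length. $\square$

We can now prove the main result.

**Theorem 1** *Consider any process of rank $k$ and any feature $g$ of length $\ell$. Let $x$ be either $\bar g$ or $\hat g$.*

*(i) For $\varepsilon,\delta\in(0,1/2]$, with probability at least $1-\delta$,*

$$N_\varepsilon(x)\le\frac C\varepsilon\Big(k\log\frac1{\varepsilon\delta}+\log\ell\Big),\qquad N^*_\varepsilon(x)\le C\Big(k\log\frac1{\varepsilon\delta}+\log\ell\Big).$$

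*In particular, $\mathbb EN_\varepsilon(x)\le C\varepsilon^{-1}\big(k\log(1/\varepsilon)+\log\ell\big)$.*

*(ii) The sequences $\bar g$ and $\hat g$ converge almost surely to a common limit $g_\infty$, which takes at most $k$ values. For all $T\ge1$ and $\varepsilon>0$,*

$$\Pr\Big(\sup_{n\ge T}\|x_n-g_\infty\|\ge\varepsilon\Big)\le C\exp(-c\,\varepsilon^2T/\tau).$$

**Proof:** *Jumps.* By Lemma 3, we may use Lemma 4 with $b(T)=C\sqrt{\beta(T)}$. The function $y\mapsto\min(1,K\sqrt y)$ is subadditive, so we can treat each term of $\beta$ separately. Summing geometric series gives, for $K\ge2$,

$$\sum_T\min\big(1,K\sqrt{\beta(T)}\big)\le C(k\log K+\log\ell).\tag{4}$$

Take $K=1/(\varepsilon^2\delta)$, and call the right side $\Lambda$. The blocks with $K\sqrt{\beta(T)}\ge1$ contribute at most $4\Lambda$ to $\sum Z_T$. The other blocks contribute at most $C\delta\Lambda$ in expectation, and hence at most $C\Lambda$ with probability $1-\delta$. This proves the two bounds. Integrating the tail bounds the mean.

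*The limit.* By (i), both sequences are almost surely Cauchy. By (3), their limits agree.

Let $A_1,\dots,A_m$ be disjoint shift-invariant events of positive probability. By Lévy's zero-one law, $\phi_{A_i}(h_t)\to\mathbf 1_{A_i}$ almost surely. The functions $\phi_{A_i}\in V$ are therefore linearly independent, and $m\le k$. Since $\lim\bar g_n$ is shift-invariant, it takes at most $k$ values almost surely. For related facts, see Schönhuth and Jaeger (2009).

*A concentration bound.* We use martingale approximation, in the spirit of Glynn and Ormoneit (2002). Suppose that $\|\zeta_t\|\le2$, that $\zeta_t$ is determined by $h_{t+\ell}$, and that

$$\big\|\mathbb E[\zeta_t+\dots+\zeta_{t+n-1}\mid h_t]\big\|\le C\tau\quad\text{for all }t,n.\tag{5}$$

Writing $Y_n=\sum_{t<n}\zeta_t$, we claim that

$$\Pr\Big(\sup_{n\ge T}\|Y_n\|/n\ge\varepsilon\Big)\le C\exp(-c\,\varepsilon^2T/\tau).\tag{6}$$

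Fix a horizon $H$. For $t\le H$, the martingale $\mathbb E[Y_H|h_t]$ is within $C\tau$ of $Y_t$. Sampled at the multiples of $\lceil\tau\rceil$ up to $H$, it has at most $H/\tau$ increments, each of norm at most $C\tau$.

By Theorem 3.5 of Pinelis (1994), a Hilbert space martingale with $n$ increments of norm at most $b$ reaches distance $\rho$ from its start with probability at most $2e^{-\rho^2/(2nb^2)}$. Therefore

$$\Pr\Big(\max_{n\le H}\|Y_n\|\ge\rho+C\tau\Big)\le2e^{-c\rho^2/(H\tau)}.$$

We may assume that $\varepsilon\le2$ and that $\varepsilon^2T/\tau$ exceeds a large constant, since (6) is otherwise trivial. Taking $H=2^{i+1}T$ and $\rho=2^{i-2}\varepsilon T$, and summing over $i\ge0$, proves (6).

*The rate.* Condition (5) holds for $\zeta_t=\xi_t-\mathbb E[\xi_t|h_t]$, so (6) controls $\bar g-\hat g$. It remains to control $\bar g-g_\infty$. We do so conditionally on each event $A=\{\lim\bar g_n=v\}$ of positive probability.

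The conditioned process has sequence probabilities $(M_w\phi_A)(h)/\phi_A(h)$. The span of the functions $M_w\phi_A$ is an $M$-invariant subspace of $V$, and its members vanish wherever $\phi_A$ does. Division by $\phi_A$ maps this subspace isomorphically onto the function space of the conditioned process, and intertwines the two transition operators. So the time scales of the conditioned process are among the $\tau_j$, with multiplicity.

We now work in the conditioned process. For $n\le H$, Lemma 2 gives

$$\Big\|B_n-\frac nHB_H\Big\|\le CH\alpha(H)\le C\tau.$$

Let $\phi(h)=\sum_wg(w)\Pr(w|h)$, and apply this bound to $\langle\phi,e\rangle$ for each unit vector $e$. By bounded convergence, $B_H\phi(h)/H\to v$ as $H\to\infty$. Hence $\|B_n\phi(h)-nv\|\le C\tau$ for all $h$ and $n$. This is (5) for $\zeta_t=\xi_t-v$. Applying (6) and averaging over $v$ completes the proof. $\square$

Sums of reciprocal eigenvalue gaps also govern the sensitivity of irreducible Markov chains (Seneta, 1993). Part (ii) needs neither irreducibility nor a hidden Markov realization.

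**Corollary 1** *Almost surely, $\limsup_{T}\sqrt{T/\log\log T}\;\|x_T-g_\infty\|\le C\sqrt\tau$.*

**Proof:** Apply Theorem 1(ii) at $T=2^j$ with $\varepsilon=C\sqrt{\tau\log j/2^j}$, and use the Borel–Cantelli lemma. $\square$

### 4.1. All Tests at Once

The average state $\hat p_T=\frac1T\sum_{t<T}p_t$ records the average success probability of every test. Bounding its jumps in $\|\cdot\|_\infty$ removes all dependence on the choice and the length of the core tests.

**Theorem 2** *Consider any process of rank $k$, and let $0<\varepsilon\le1/2$. If jumps are measured in $\|\cdot\|_\ell$ with $\ell$ finite, then*

$$\mathbb EN_\varepsilon(\hat p)\le\frac C\varepsilon\Big(k\log\frac k\varepsilon+\log\ell\Big).$$

*If they are measured in $\|\cdot\|_\infty$, the total variation distance on the infinite future, then*

$$\mathbb EN_\varepsilon(\hat p)\le\frac{Ck\log(2k)}{\varepsilon^2}.$$

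**Proof:** For finite $\ell$, Lemmas 1(b) and 3 let us use Lemma 4 with $b(T)=Ck\sqrt{\beta(T)}$. The first bound then follows from (4).

Now write $\|\cdot\|$ for $\|\cdot\|_\infty$ on measures. By monotone convergence, it suffices to count jumps up to an arbitrary power of two. Put $\eta=c\varepsilon/k$ with $c$ small. Call a block *busy* if it meets one of the intervals $[\eta\tau_j,\tau_j/\eta]$. There are at most $Ck\log(k/\varepsilon)$ busy blocks, and each holds at most $2/\varepsilon$ jumps. The other blocks form at most $k$ maximal intervals. At most one jump straddles each boundary between these pieces.

It is therefore enough to show that each such maximal interval $[m,H]$ holds at most $C\log(2k)/\varepsilon^2$ jumps in expectation.

Every $\tau_j$ is below $\eta m$ or above $H/\eta$. With $T=\sqrt{mH}$ this gives $\alpha(T)\le k\eta\sqrt{m/H}$. By Lemma 2, for $0\le t\le H$ the operators

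$$\frac{B_m}m\qquad\text{and}\qquad\frac{M^{H-t}B_H}H=\frac{B_{2H-t}-B_{H-t}}H$$

are both within $Ck\eta$ of the same $\Pi$. Define probability measures

$$y_t=\mathbb E\Big[\frac1m\sum_{i<m}p_{t+i}\,\Big|\,h_t\Big],\qquad z_t=\mathbb E\Big[\frac1H\sum_{s=H}^{2H-1}p_s\,\Big|\,h_t\Big].$$

Applying the two operators to each $\phi_A$ shows that $\|y_t-z_t\|\le\varepsilon/16$ when $c$ is small enough.

*The averages of $p_t-y_t$.* Fix an event $A$ and put $\psi_t=\frac1m\sum_{i<m}p_{t+i}(A)$. Then

$$p_t(A)-y_t(A)=\big(p_t(A)-\psi_t\big)+\big(\psi_t-\mathbb E[\psi_t|h_t]\big).$$

Partial sums of the first term telescope and are bounded by $m$. The second terms are orthogonal at distance $m$ or more. By Lemma 1(b), for $n\ge m$,

$$\mathbb E\Big\|\frac1n\sum_{t<n}(p_t-y_t)\Big\|\le Ck\sqrt{m/n}.$$

By Lemma 4, these averages make at most $C\varepsilon^{-1}\log(k/\varepsilon)$ jumps of size $\varepsilon/4$ in $[m,H]$, in expectation.

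*The averages of $z_t$.* The sequence $z_t$ is a martingale, and we use the standard stopping-time argument for martingale jumps (Pisier & Xu, 1988). Let $\sigma_0=0$. Let $\sigma_{i+1}$ be the first time after $\sigma_i$ at which $\|z_t-z_{\sigma_i}\|>\varepsilon/16$, capped at $H$. Optional stopping and Pinsker's inequality give

$$\mathbb E\big[\mathrm{KL}(z_{\sigma_{i+1}}\|\bar p)-\mathrm{KL}(z_{\sigma_i}\|\bar p)\big]=\mathbb E\,\mathrm{KL}(z_{\sigma_{i+1}}\|z_{\sigma_i})\ge2\,\mathbb E\|z_{\sigma_{i+1}}-z_{\sigma_i}\|^2.$$

Each $z_t$ is a mixture of states, so $0\le\mathrm{KL}(z_t\|\bar p)\le\log(2k)$ by Lemma 1(a). The left sides therefore sum to at most $\log(2k)$.

Put $z'_t=z_{\sigma_i}$ for $\sigma_i\le t<\sigma_{i+1}$. Every nonzero step of $z'$ before time $H$ exceeds $\varepsilon/16$, so this path has expected length at most $8\log(2k)/\varepsilon$. Averaging does not increase length, because

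$$\frac1n\sum_{t<n}z'_t=\int_0^1z'_{\lfloor\theta n\rfloor}\,d\theta.$$

Hence the averages of $z'$ make at most $16\log(2k)/\varepsilon^2$ jumps of size $\varepsilon/2$, in expectation.

Finally, $p_t=(p_t-y_t)+(y_t-z'_t)+z'_t$, and the middle term has norm at most $\varepsilon/8$. So every $\varepsilon$-jump of $\hat p$ in $[m,H]$ is a jump of one of the two kinds just counted. $\square$

## 5. Learning and Discovery

Suppose an autonomous process is known to have rank at most $k$. Let $\mathbf F_T[v,w]$ be the empirical frequency of $vw$, for contexts $|v|<k$ and tests $|w|\le k$. The greedy algorithm of Wiewiora (2005) selects core tests among the columns of such a table and fits the other columns by regression. Theorem 1 bounds how often this work has to be repeated. Matrix norms in this section are Frobenius norms.

**Lazy Discovery/Learning Algorithm**

1. Choose a tolerance $\varepsilon\le1/2$. Store $\mathbf F=\mathbf F_1$ and fit a PSR to it.
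2. For $T=2,4,8,\dots$: if $\|\mathbf F_T-\mathbf F\|\ge\varepsilon$, store $\mathbf F=\mathbf F_T$ and fit again.

**Corollary 2** *For $\delta\le1/2$, with probability at least $1-\delta$ the algorithm performs at most $Ck\log\frac k{\varepsilon\delta}$ fits over the infinite history. Almost surely, its last table is within $\varepsilon$ of $\mathbf F_\infty=\lim\mathbf F_T$.*

*Suppose also that the columns $\mathbf Q_\infty$ of $\mathbf F_\infty$ belonging to a set of core tests have smallest singular value $\sigma\ge2\varepsilon$. Then least squares on these columns of the last table recovers each weight vector $m_w$, $|w|\le k$, with error at most $2\varepsilon(1+\|m_w\|)/\sigma$.*

**Proof:** Each time step contributes to exactly $k(k+1)$ entries. So $\mathbf F_T/(k+1)=\bar g_T$ for a feature of length $2k-1$. Each fit after the first completes an $\varepsilon/(k+1)$-jump of $\bar g$ between powers of two, and Theorem 1(i) bounds their number. After the last fit, all inspected tables are within $\varepsilon$ of $\mathbf F$, and so is their limit.

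For core tests $q_i$ we have $\Pr(vw|h)=\sum_i\Pr(vq_i|h)\,m_w[i]$. Averaging over time gives $\mathbf F_\infty[\cdot,w]=\mathbf Q_\infty m_w$. The stored columns $\mathbf Q$ have smallest singular value at least $\sigma/2$. The regression error is $\mathbf Q^+(\mathbf F[\cdot,w]-\mathbf Qm_w)$, and the vector in parentheses has norm at most $\varepsilon(1+\|m_w\|)$. $\square$

## 6. Examples

Our first example passes through many stages, each much slower than the one before. It shows that the expected jump count in Theorem 1 has the right order in the rank of the process, the rank of the policy and $\varepsilon$ simultaneously. The case $f=1$ gives an autonomous process of rank at most $k$.

**Theorem 3** *For all $k\ge2$, $f\ge1$ and $0<\varepsilon\le1/36$, there are a controlled process of rank at most $k$, a policy of rank at most $f$ and an event $g$ of length one such that $\hat g=\bar g$ and*

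$$\mathbb EN_\varepsilon(\hat g)\ge c\,\frac{kf}\varepsilon\log\frac1\varepsilon.$$

*Three actions and eight observations suffice.*

**Proof:** Let $\kappa=\lfloor k/2\rfloor$, and choose $\eta\le\varepsilon/4$ with $1/\eta$ an integer. The policy keeps a counter $i$ modulo $f$. The process keeps a counter $j$ modulo $\kappa$ and a bit $b$. All three start at 0.

The policy plays *wait* except with probability $\eta^{i+1}$. In that case it plays *try* if $i<f-1$, and *carry* if $i=f-1$. Either of these two actions causes a *tick* with probability $\eta^{fj}$.

At a tick, $b$ is redrawn uniformly, and independently a flag is raised with probability $\varepsilon$. A flag increments $i$. It also increments $j$ if the action was *carry*. Each observation reports the old bit, the new bit and the flag. Counting states gives the rank bounds.

Let $g$ be the event that the next observation has old bit 1. Then $\hat g_n=\bar g_n=x_n$, the mean of the bits $b_0,\dots,b_{n-1}$.

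The system visits the stages $s=i+fj=0,1,\dots,\kappa f-1$ in order. Consider its first visit to stage $s$, where ticks have probability $1/m$ with $m=\eta^{-(s+1)}$. The expected time spent in earlier stages is at most $2\eta m/\varepsilon\le m$.

Fix an integer $1\le a\le1/(36\varepsilon)$. With probability at least $3/4$, the stage survives its first $a$ ticks. Condition on this, and let $t_a$ be the time of the $a$th tick. Then $\mathbb Et_a\le2am$, so $\Pr(t_a>8am)\le1/4$. Also $\Pr(t_a<1/\varepsilon)\le1/(\varepsilon m)\le1/4$.

Given $t_a$ and the earlier bits, the new bit is at distance at least $1/2$ from $x_{t_a}$ with probability at least $1/2$. With further probability at least $1/e$, the next $m-1$ steps contain no tick.

Thus, with probability at least $3/(16e)$, the sequence $x$ moves monotonically on $[t_a,t_a+m]$, in steps of size at most $\varepsilon$, through a distance of at least

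$$\frac12\cdot\frac m{8am+m}\ge\frac1{18a}.$$

Such a move contains at least $\lfloor1/(36a\varepsilon)\rfloor\ge1/(72a\varepsilon)$ successive $\varepsilon$-jumps. Moves for different pairs $(s,a)$ do not overlap. Summing over $a$ and over the $\kappa f$ stages proves the bound. $\square$

Our second example shows why Theorem 1(ii) involves the sum of the time scales. Take an observed Markov chain on $k$ states in a row. It starts in the first state, advances with probability $\eta<1$ at each step, and is absorbed in the last. All $k-1$ time scales equal $1/\eta$.

Let $g$ indicate that the chain is not yet absorbed, so that $g_\infty=0$. The absorption time has mean $(k-1)/\eta$ and variance at most $(k-1)/\eta^2$. By Chebyshev's inequality, with probability at least $1-4/(k-1)$ we have $\bar g_T=1$ for all $T<\frac12\sum_j\tau_j$. The sum therefore cannot be replaced by the largest time scale.

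## 7. Conclusion

We have given a sharp quantitative form of the almost sure limit theorem for predictive state representations. The averages of short tests move appreciably only at the start of the history and near fewer than $k$ deterministic time scales. Their worst-case expected number of $\varepsilon$-changes has exact order $k\varepsilon^{-1}\log(1/\varepsilon)$, and past the sum of the time scales they concentrate at a sub-Gaussian rate.

For events of unbounded length, Theorems 2 and 3 determine the dependence on $k$ up to a logarithm. They leave the optimal dependence on $\varepsilon$ open, between $\varepsilon^{-1}\log(1/\varepsilon)$ and $\varepsilon^{-2}$.
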